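# Learning in Extensive-Form Games: A Short Proof of the Fudenberg–Kreps Theorem

Claude

*Autonomous unpublished manuscript*

Players repeat a finite extensive-form game with perfect recall and observe the terminal node of each round. Their beliefs are asymptotically empirical, and their behavior is asymptotically myopic with calendar-time limitations on experimentation. Fudenberg and Kreps (1995) showed that a self-confirming equilibrium is locally stable in some model of this kind, and that any other strategy profile is unstable in all of them. We give a short and complete proof of this theorem and of its extension to unstable outcomes. Counting terminal nodes replaces the simulation of play and the induction over the game tree in the original argument. *Journal of Economic Literature* Classification Numbers: C72, D83.

## 1. INTRODUCTION

A self-confirming equilibrium requires each player to optimize against beliefs that are right on the path of play, although they may be wrong elsewhere.[^1] Fudenberg and Kreps (1995, Propositions 7.1 and 7.2) proved that these equilibria are exactly the possible stable points of a broad class of learning processes. This paper gives a simpler proof of their theorem under the same assumptions.

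The main obstacle is experimentation. A player may freely try any action that has been rare relative to calendar time. To know that experiments at an information set are negligible, one needs to know that the set is reached often, and this depends on the experiments that precede it. Fudenberg and Kreps resolve this by induction along paths of the tree. They separate experiments from other play by simulating the process with three auxiliary random variables for each visit to each information set. Both directions of their theorem are presented as sketches that build on proofs in Fudenberg and Kreps (1993).

Our proof rests on one observation. Once a terminal node has occurred often, so has every action leading to it. None of these actions is then a permitted experiment, so experimentation can only lower the node's probability. This bounds the long-run frequency of every terminal node from above. Since frequencies sum to one, the matching lower bounds follow. No simulation or induction is needed, and a single compactness argument then gives instability for both profiles and outcomes.

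For local stability we keep the idea of Fudenberg and Kreps that players retain their equilibrium beliefs while the data permit. Here too it helps to work with terminal nodes. One test on their frequencies covers all information sets, on the path and off it, and Egorov's theorem supplies the tolerance of the test.

We know of no later proof of the theorem in its original generality.[^2] The individual devices used here are standard; the contribution is to see that, applied to terminal nodes, they suffice.[^3]

Sections 2–4 give the definitions. Section 5 states and proves the theorem, and Section 6 deduces the version for outcomes. Section 7 contains two remarks. The only law of large numbers we need is proved in the Appendix.

[^1]: The name and the definition are due to Fudenberg and Levine (1993a); the version used here has unitary beliefs. Antecedents include Hahn (1977) and Battigalli (1987).

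[^2]: The closest later work we know is Esponda and Pouzo (2016), who prove counterparts of both directions for Bayesian players with possibly misspecified models in simultaneous-move games. Battigalli *et al.* (2019) study a single decision maker who experiments. Fudenberg and Levine (1993b) and Fudenberg and He (2026) obtain Nash equilibrium from steady states of large populations of patient, long-lived learners. These results do not cover arbitrary asymptotically empirical beliefs with the experiments allowed here.

[^3]: Discarding the first occurrences of an event, up to a threshold, is familiar from bandit analysis (Auer *et al.*, 2002). So is turning upper bounds on frequencies into lower bounds by summing, as in the tracking arguments of Garivier and Kaufmann (2016). Comparing realized with intended play through a martingale strong law is common in learning theory; see Esponda and Pouzo (2016). The compactness step adapts Lemmas 7.1 and 8.1 of Fudenberg and Kreps (1995). We invoke none of these results.

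## 2. PRELIMINARIES

Fix a finite extensive-form game with perfect recall. Let $Z$ be its set of terminal nodes and $u^i(z)$ the payoff of player $i$ at $z$. Nature chooses the initial node according to a known distribution. The actions at information set $h$ form the set $A(h)$, and these sets are disjoint. The information sets of $i$'s opponents form the set $H^{-i}$.

Write $S^i$ and $\Pi^i$ for $i$'s pure and behavior strategies, and put $\Pi=\prod_i\Pi^i$ and $\Pi^{-i}=\prod_{j\ne i}\Pi^j$. A profile $\pi\in\Pi$ assigns probability $\pi(a)$ to action $a$ at its information set. The letter $\sigma$ denotes an element of $\Pi^{-i}$. All norms are $\ell^1$ norms; the definitions below do not depend on this choice.

An *outcome* is a probability distribution on $Z$. The outcome of $\pi$ is denoted by $\rho(\pi)$. Thus
$$
\rho(\pi)(z)=\phi(z)\prod_{a\text{ on the path to }z}\pi(a),\tag{2.1}
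$$
where $\phi(z)$ is the probability of the initial node preceding $z$. For $v\in\mathbb R^Z$, let $v[h]$ be the sum of $v(z)$ over terminal nodes whose paths pass through $h$, and let $v[a]$ be the sum over those whose paths use $a$. By perfect recall no path meets an information set twice, so
$$
\rho(\pi)[a]=\rho(\pi)[h]\,\pi(a)\qquad\text{for }a\in A(h).\tag{2.2}
$$

The game is played at dates $t=1,2,\dots$, producing a history $\zeta=(z_1,z_2,\dots)$. At date $t$ everyone knows $\zeta_t=(z_1,\dots,z_{t-1})$. Let $\kappa_t(z)$ and $\kappa_t(a)$ count the occurrences of $z$ and of $a$ in $\zeta_t$. The *empirical outcome* is $f_t(z)=\kappa_t(z)/(t-1)$, with $f_1=0$. The *empirical profile* $q_t\in\Pi$ is given by
$$
q_t(a)=f_t[a]/f_t[h]\qquad\text{for }a\in A(h),
$$
and is uniform on $A(h)$ if $h$ has not been reached. Dependence on $\zeta_t$ is usually suppressed.

We use two textbook theorems. First, the probability measures on a compact metric space form a compact metrizable space under weak convergence. Second, on a probability space, an almost surely convergent sequence of random vectors converges uniformly on events of probability arbitrarily close to one (Egorov's theorem). Both can be found in Aliprantis and Border (2006).

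## 3. ASYMPTOTIC EMPIRICISM AND ASYMPTOTIC MYOPIA

The definitions in this section and the next are those of Fudenberg and Kreps (1995).

### 3.1. *Beliefs*

A *belief* of player $i$ is a probability measure $\gamma^i$ on $\Pi^{-i}$, not necessarily a product measure. The expected payoff and the *regret* of a strategy $\pi^i$ are
$$
u^i(\pi^i,\gamma^i)=\int\sum_z u^i(z)\,\rho(\pi^i,\sigma)(z)\,\gamma^i(d\sigma),
\qquad
r^i(\pi^i,\gamma^i)=\max_{s^i\in S^i}u^i(s^i,\gamma^i)-u^i(\pi^i,\gamma^i).
$$
The payoff is affine in $i$'s mixture at each information set, so some pure strategy is a best response. Regret is therefore nonnegative and vanishes exactly at best responses. It is jointly continuous when beliefs carry the weak topology, because (2.1) is a polynomial in $\pi^i$ times a polynomial in $\sigma$.

A *belief rule* specifies a belief $\gamma^i_t$ for every $t$ and $\zeta_t$.

**DEFINITION.** A belief rule for $i$ is *asymptotically empirical* if, along every history, for every $h\in H^{-i}$ with $\liminf_t f_t[h]>0$ and every $a\in A(h)$,
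$$
\int|\sigma(a)-q_t(a)|\,\gamma^i_t(d\sigma)\longrightarrow0.\tag{3.1}
$$

Fudenberg and Kreps state this as convergence in probability under $\gamma_t^i$. The two forms are equivalent because the integrand is bounded and $A(h)$ is finite.

### 3.2. *Behavior*

A *behavior rule* specifies a strategy $\hat\pi^i_t\in\Pi^i$ for every $t$ and $\zeta_t$.

**DEFINITION.** Given $i$'s belief rule, a behavior rule is *asymptotically myopic with calendar-time limitations on experimentation* if there are behavior rules $\check\pi^i$ and $\bar\pi^i$, positive numbers $\varepsilon_t\to0$, and nondecreasing nonnegative integers $\eta_t$ with $\eta_t/t\to0$, such that the following hold for every $t$ and $\zeta_t$.

(a) At each information set $h$ of $i$, we have $\hat\pi^i_t(h)=\alpha\check\pi^i_t(h)+(1-\alpha)\bar\pi^i_t(h)$ for some $\alpha=\alpha_t(\zeta_t,h)\in[0,1]$.

(b) $r^i(\check\pi^i_t,\gamma^i_t)\le\varepsilon_t$.

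(c) If $\alpha<1$ at $h$, then $\bar\pi^i_t(h)$ is supported on actions with $\kappa_t(a)\le\eta_t$.

The rule $\check\pi^i$ is the *nonexperimental part* of $i$'s behavior. Taking maxima over players, we may use the same $\varepsilon_t$ and $\eta_t$ for everyone. We use (a) and (c) only through their consequence
$$
\hat\pi_t(a)\le\check\pi_t(a)\qquad\text{whenever }\kappa_t(a)>\eta_t.\tag{3.2}
$$

## 4. STABILITY AND SELF-CONFIRMING EQUILIBRIA

A *conforming model* gives each player a belief rule and a behavior rule, with a specified nonexperimental part, satisfying the two definitions above. It induces a probability $\mathbf P$ on histories, under which $z_t$ has conditional distribution $\rho(\hat\pi_t)$ given $\zeta_t$.

**DEFINITION.** A profile $\pi_*$ is *unstable* if one can choose $\varepsilon>0$ so that every conforming model has $\mathbf P(\|\check\pi_t-\pi_*\|<\varepsilon\text{ for all }t)=0$. It is *locally stable* if some conforming model has $\mathbf P(\check\pi_t\to\pi_*)>0$.

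**DEFINITION.** A profile $\pi$ is a *self-confirming equilibrium* if each player $i$ has a belief $\gamma^i$ such that

(a) $r^i(\pi^i,\gamma^i)=0$, and

(b) for $\gamma^i$-almost every $\sigma$, we have $\sigma(h)=\pi(h)$ at all $h\in H^{-i}$ with $\rho(\pi)[h]>0$.

## 5. BASIC RESULTS

The theorem of Fudenberg and Kreps consists of the first sentences of the following two propositions. The second sentences record what the proofs deliver.

**PROPOSITION 5.1.** *If $\pi_*$ is not a self-confirming equilibrium, then it is unstable. In fact there is an $\varepsilon>0$ such that, in every conforming model, almost surely $\|\check\pi_t-\pi_*\|\ge\varepsilon$ for infinitely many $t$.*

**PROPOSITION 5.2.** *If $\pi_*$ is a self-confirming equilibrium, then it is locally stable. In fact, for each $\beta\in(0,1)$ there is a conforming model, with exact best responses and no experiments, in which $\mathbf P(\hat\pi_t=\check\pi_t=\pi_*\text{ for all }t)>1-\beta$.*

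### 5.1. *Counting Terminal Nodes*

**LEMMA 5.1.** *In every conforming model, almost surely*
$$
f_{T+1}-\frac1T\sum_{t=1}^T\rho(\check\pi_t)\longrightarrow0.\tag{5.1}
$$

*Proof.* Fix $z\in Z$, and let $Y_t$ be the indicator of the event that $z_t=z$ and $\kappa_t(z)>\eta_t$. If $\kappa_t(z)>\eta_t$, then $\kappa_t(a)>\eta_t$ for every action $a$ on the path to $z$. Multiplying (3.2) along this path gives $\rho(\hat\pi_t)(z)\le\rho(\check\pi_t)(z)$. If $\kappa_t(z)\le\eta_t$, then $Y_t=0$. In both cases,
$$
\mathbf E[Y_t\mid\zeta_t]\le\rho(\check\pi_t)(z).
$$

Among dates $t\le T$, every occurrence of $z$ after the first $\eta_T+1$ has $Y_t=1$. By the strong law (A.1) and $\eta_T/T\to0$, almost surely
$$
f_{T+1}(z)\le\frac{\eta_T+1}{T}+\frac1T\sum_{t=1}^TY_t\le\frac1T\sum_{t=1}^T\rho(\check\pi_t)(z)+o(1).
$$
Thus each of the finitely many coordinates of the vector in (5.1) has limit superior at most zero. The coordinates sum to zero for every $T$, so they all tend to zero. ∎

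### 5.2. *Proof of Proposition 5.1*

The next lemma serves for both profiles and outcomes. The function $d$ measures distance from the target.

**LEMMA 5.2.** *Let $\rho_*$ be an outcome. Let $d:\Pi\to\mathbb R$ be continuous and positive at every self-confirming equilibrium, with $d(\pi)\ge\|\rho(\pi)-\rho_*\|$ for all $\pi$. Then there is an $\varepsilon>0$ such that, in every conforming model, almost surely $\limsup_t d(\check\pi_t)>\varepsilon$.*

*Proof.* For a profile $\pi$ and beliefs $\gamma=(\gamma^i)_i$, let $G(\pi,\gamma)$ be the largest of the numbers
$$
d(\pi),\qquad r^i(\pi^i,\gamma^i),\qquad\int\big|\rho_*[h]\,\sigma(a)-\rho_*[a]\big|\,\gamma^i(d\sigma),\tag{5.2}
$$
over all players $i$, all $h\in H^{-i}$, and all $a\in A(h)$. This is a nonnegative continuous function on a compact space.

Suppose $G(\pi,\gamma)=0$. Then $d(\pi)=0$, so $\rho(\pi)=\rho_*$. By (2.2), the integrand in (5.2) equals $\rho(\pi)[h]\,|\sigma(a)-\pi(a)|$. Since all regrets and integrals vanish, $\pi$ is a self-confirming equilibrium, contradicting $d(\pi)=0$. Hence $\min G>0$. Choose $\varepsilon>0$ smaller than $\min G$ and smaller than every nonzero $\rho_*[h]$. This choice involves no learning model.

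Now fix a conforming model and a history satisfying (5.1), and suppose that $\limsup_t d(\check\pi_t)\le\varepsilon$. Then $\limsup_t\|\rho(\check\pi_t)-\rho_*\|\le\varepsilon$, and averaging gives
$$
\limsup_t\|f_t-\rho_*\|\le\varepsilon.\tag{5.3}
$$
We show that each number in (5.2), evaluated at $(\check\pi_t,\gamma_t)$, has limit superior at most $\varepsilon$. For $d$ this is our supposition. The regrets tend to zero by asymptotic myopia. An integral with $\rho_*[h]=0$ is identically zero.

If $\rho_*[h]>0$, then $\liminf_t f_t[h]\ge\rho_*[h]-\varepsilon>0$, so (3.1) applies at $h$. The linear function $v\mapsto v[h]\,q_t(a)-v[a]$ vanishes at $f_t$ and has coefficients in $[-1,1]$. Its absolute value at $\rho_*$ is therefore at most $\|f_t-\rho_*\|$, and so
$$
\big|\rho_*[h]\,\sigma(a)-\rho_*[a]\big|\le|\sigma(a)-q_t(a)|+\|f_t-\rho_*\|.
$$
Integrating against $\gamma^i_t$ and using (3.1) and (5.3) gives the required bound.

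It follows that $\limsup_tG(\check\pi_t,\gamma_t)\le\varepsilon<\min G$, which is impossible. So $\limsup_t d(\check\pi_t)>\varepsilon$ on every history satisfying (5.1), and Lemma 5.1 completes the proof. ∎

To prove Proposition 5.1, take $\rho_*=\rho(\pi_*)$ and
$$
d(\pi)=\|\pi-\pi_*\|+\|\rho(\pi)-\rho_*\|.
$$
This function vanishes only at $\pi_*$, which is not a self-confirming equilibrium, so Lemma 5.2 applies. The set $\{d<\varepsilon\}$ contains an open ball around $\pi_*$. In every conforming model, $\check\pi_t$ almost surely lies outside that ball infinitely often. ∎

### 5.3. *Proof of Proposition 5.2*

Let the beliefs $\gamma^i_*$ support $\pi_*$ as a self-confirming equilibrium, and put $\rho_*=\rho(\pi_*)$. Let $\mathbf Q$ be the distribution of a sequence of independent draws from $\rho_*$. By (A.1), $f_t\to\rho_*$ almost surely under $\mathbf Q$. By Egorov's theorem there is an event $E$ with $\mathbf Q(E)>1-\beta$ such that
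$$
\delta_t:=\sup_{\zeta\in E}\|f_t-\rho_*\|\longrightarrow0.
$$
Call $\zeta_t$ *typical* if $\|f_t-\rho_*\|\le\delta_t$, and define a model as follows.

* If $\zeta_t$ is typical, player $i$ believes $\gamma^i_*$ and plays $\pi^i_*$.
* Otherwise, $i$'s belief is the point mass at $q_t^{-i}$, and $i$ plays a best response to it.

Every choice is an exact best response, so asymptotic myopia holds with $\check\pi=\hat\pi$ and $\alpha=1$.

To verify asymptotic empiricism, fix any history, any $h\in H^{-i}$ with $\liminf_tf_t[h]>0$, and any $a\in A(h)$. At dates when $\zeta_t$ is not typical, the integral in (3.1) is zero. If there are infinitely many typical dates, then $f_t\to\rho_*$ along them. Hence $\rho_*[h]>0$, and along these dates
$$
q_t(a)=\frac{f_t[a]}{f_t[h]}\longrightarrow\frac{\rho_*[a]}{\rho_*[h]}=\pi_*(a).
$$
Since $\rho_*[h]>0$, the belief $\gamma^i_*$ gives probability one to $\sigma(a)=\pi_*(a)$. The integral at typical dates is thus $|\pi_*(a)-q_t(a)|$, which tends to zero. So the model is conforming.

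Finally, let $C_T$ be the event that $\zeta_1,\dots,\zeta_T$ are all typical. Each sequence $(z_1,\dots,z_{T-1})$ with this property has probability $\prod_{t<T}\rho_*(z_t)$ under both $\mathbf P$ and $\mathbf Q$. Therefore $\mathbf P(C_T)=\mathbf Q(C_T)\ge\mathbf Q(E)$. The events $C_T$ decrease, so $\mathbf P(\bigcap_TC_T)\ge\mathbf Q(E)>1-\beta$. On this intersection, $\pi_*$ is played at every date. ∎

## 6. UNSTABLE OUTCOMES

The following is Proposition 8.1 of Fudenberg and Kreps (1995). It allows the behavior of players off the path to vary without restriction.

**PROPOSITION 6.1.** *Let $\rho_*$ be an outcome that no self-confirming equilibrium induces. Then there is an $\varepsilon>0$ such that every conforming model has*
$$
\mathbf P\big(\|\rho(\check\pi_t)-\rho_*\|<\varepsilon\text{ for all }t\big)=0.
$$

*Proof.* Apply Lemma 5.2 with $d(\pi)=\|\rho(\pi)-\rho_*\|$. ∎

The lemma does not assume that any profile induces $\rho_*$, so infeasible outcomes need no separate treatment.

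## 7. CONCLUDING REMARKS

### 7.1. *Observed Play*

Stability is defined through the nonexperimental part of behavior, which an observer does not see. Fudenberg and Kreps (1995, Section 5) note that it should be related to actual play. Lemma 5.1 does this for every conforming model: almost surely, if $\check\pi_t\to\pi_*$, then the observed frequencies of terminal nodes converge to $\rho(\pi_*)$.

### 7.2. *Random Limits*

Proposition 5.1 also applies to limits that depend on the history. Each profile that is not self-confirming is the center of an open ball outside which $\check\pi_t$ almost surely lies infinitely often. Since $\Pi$ has a countable base, countably many of these balls cover all such profiles. Hence, in every conforming model, almost surely either $\check\pi_t$ fails to converge or its limit is a self-confirming equilibrium.

## APPENDIX: THE STRONG LAW

*Under any probability on histories, if each $Y_t\in\{0,1\}$ is a function of $(z_1,\dots,z_t)$, then almost surely*
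$$
\frac1T\sum_{t=1}^T\big(Y_t-\mathbf E[Y_t\mid\zeta_t]\big)\longrightarrow0.\tag{A.1}
$$

*Proof.* We give the classical argument for uncorrelated variables (see Chung, 2001, Section 5.1). Let $M_T$ denote the sum. Its terms are bounded by one in absolute value, and each has mean zero given the past. They are therefore orthogonal, and $\mathbf E[M_T^2]\le T$. Thus $\sum_k(M_{k^2}/k^2)^2$ has finite expectation, which implies $M_{k^2}/k^2\to0$ almost surely. For $k^2\le T<(k+1)^2$ we have $|M_T-M_{k^2}|\le2k$, and (A.1) follows. ∎
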